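# The Order of the Risk of Nearest-Neighbor Variable Kernel Estimates, for Every Square-Integrable Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variable kernel estimate of Breiman, Meisel and Purcell spreads each observation over its own $k^{th}$ nearest-neighbor ball. The order of its mean integrated square error (MISE) is found here for every square-integrable density on $\mathbb R^d$ and every $k\ge3$, with or without truncation of the bandwidth. The kernel is a radially nonincreasing Lipschitz density supported in the ball. Apart from an additive $1/n$ and constant factors that may depend on the density, the MISE is an explicit variance term plus the error of a deterministic smoothing of the density.

It follows that the untruncated estimate never beats the fixed-bandwidth rate $n^{-4/(d+4)}$ when $d\ge3$, but does beat it for Student densities in the plane. On the line its best MISE is either at least of order $n^{-4/5}$ or else $O(1/n)$. The second case occurs: $k=\lceil n/2\rceil$ estimates every Cauchy density at the parametric rate. For smooth densities on the line with square-integrable second derivative, hard truncation at a fixed level that the density crosses transversally gives exactly the rate $n^{-3/4}$, and smooth truncation gives $O(n^{-4/5})$. For one irregular density, the truncated estimate beats both the untruncated and the fixed-bandwidth estimates by a power of $n$.

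**keywords:** density estimation, nearest-neighbor distance, variable kernel, truncation, integrated square error, maximal function, Cauchy distribution.

## 1. Introduction

Nearest-neighbor distance is the simplest device for letting a bandwidth follow the data. It needs no pilot estimate and no derivatives. The price is a bandwidth that is a rough, nonlinear function of the very sample being smoothed, and that is least stable in the tails and near gaps in the support. We know of no determination of the global quadratic risk of the resulting variable kernel estimate, even for normal data.

In this paper we find the order of that risk for every square-integrable density, without conditions on smoothness, tails or support. We then use it to decide when nearest-neighbor bandwidths improve on the fixed-bandwidth rate, and what is gained or lost by truncating them.

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on $\mathbb R^d$ with density $p$. Write $r(x)$ for the distance from $x$ to its $k^{th}$ nearest observation, an observation being its own first neighbor. For a kernel $\omega$ put $\omega_b(z)=b^{-d}\omega(z/b)$. We study

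$$\tilde p(y)=\frac1n\sum_{i=1}^n\omega_{h(X_i)}(y-X_i).$$

The choice $h=r$ is that of Breiman, Meisel and Purcell (1977). On the line, Burman and Nolan (1989) proposed the hybrid $h=\min(r,\tau k/n)$, whose parents are this estimate and the fixed-bandwidth estimate.

For the untruncated estimate, the established theory concerns mainly consistency (Devroye 1985, Devroye and Györfi 1985, Devroye and Penrod 1986). More is known when the bandwidth is evaluated at $y$ instead of $X_i$, as in Loftsgaarden and Quesenberry (1965); see Mack and Rosenblatt (1979) and Zhao and Lai (2020). That version is not treated here.

Abramson (1982) showed that bandwidths proportional to $p(X_i)^{-1/2}$ remove the leading bias. Rates for pilot versions of his estimate are given by Hall and Marron (1988), Giné and Sang (2013) and Nakarmi and Sang (2017). They hold at points or on sets where $p$ is bounded below. Hall (1992) and Terrell and Scott (1992) showed that the tails can govern the error of the ideal square root law. The use of a smooth clipping function is due to McKay (1993).

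Burman and Nolan approximate $r(x)$ by the radius $s(x)$ of the ball about $x$ with probability $k/n$. They use the fact that the annulus between the two radii has small probability. Where $p$ is smooth and bounded below the annulus must then be thin, and truncation disposes of the remaining $x$.

We start from the same annulus, but for a general density it need not be thin. The new ingredient is an inequality showing that any variable kernel smoothing either puts mass on a given sphere or visibly changes the distribution inside it. A wide and nearly empty annulus therefore forces an error in the estimate. In this way the instability of $r$ is bounded by the very error that we wish to measure.

Section 2 gives heuristics for the bias and Section 3 lists the rates in some examples. The theorems are stated in Section 4. They are proved in Section 5 and the Appendix.

## 2. Bias

The calculations in this section are formal and are not used in the proofs. Put $u=k/n$. Smoothing $p$ with a small, smooth bandwidth function $g$ changes it by roughly a multiple of the Laplacian $\Delta(pg^2)$. Since $s$ is nearly proportional to $(u/p)^{1/d}$, the bias of the untruncated estimate should be a multiple of

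$$u^{2/d}\,\Delta\big(p^{1-2/d}\big).$$

With a variance of order $1/k$ this suggests the usual rate for $d\ge3$. In the plane the term vanishes, for nearest-neighbor distance then follows Abramson's law. On the line it is $u^2(1/p)''$, which is seldom square integrable, so the tails take over.

For the hybrid, $pg^2\approx u^2\min(1/(4p),\tau^2p)$. This function has a corner where $p$ crosses the level $1/(2\tau)$. The corner should produce a bias of order $u$ on an interval of length $u$, and so an integrated squared bias of order $u^3$.

These arguments say nothing about $k$ proportional to $n$. They also take for granted that $r$ is close to $s$. For an isolated cluster of probability $u$ that is false: about half the time, the balls about its points must reach out to the next cluster.

## 3. Examples

The table gives the order of the MISE on the line, for the best bandwidth or the best $k$. The fixed-bandwidth rate $n^{-4/5}$ is classical, and the other entries follow from Section 4. In the first five rows $\tau$ is fixed, with $1/(2\tau)<\max p$. In the last row $\tau=1$. Student densities have $a$ degrees of freedom.

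| density | fixed bandwidth | untruncated | hybrid |
|---|---|---|---|
| normal | $n^{-4/5}$ | $n^{-2/3}(\log n)^{1/6}$ | $n^{-3/4}$ |
| logistic | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-3/4}$ |
| Student, $a>\frac12$, $a\ne1$ | $n^{-4/5}$ | $n^{-(2a+1)/(3a+1)}$ | $n^{-3/4}$ |
| Student, $a<\frac12$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-3/4}$ |
| Cauchy | $n^{-4/5}$ | $O(n^{-1})$ | $n^{-3/4}$ |
| density (1) | at least $n^{-3/7}$ | at least $n^{-3/7}$ | $O(n^{-6/13})$ |

The exponent for the untruncated estimate tends to $3/4$ as $a\to1$, and jumps to $1$ at $a=1$. The last density is a pole followed by a comb:

$$p(x)=\tfrac34x^{-1/8}\{0<x<1\}+c_0\sum_{j\ge2}j^{-1/2}\{j<x<j+j^{-3/2}\}.\tag{1}$$

Here sets stand for their indicators, and $c_0<1/4$ makes the total mass one.

## 4. Asymptotics

Throughout, $p$ is square integrable. The kernel $\omega$ is a Lipschitz probability density that is a nonincreasing function of $|z|$ and vanishes outside the unit ball. We write $B(x,\rho)$ for a closed ball, $\|\cdot\|$ for the $L^2$ norm and $P_n$ for the empirical distribution. Integrals are written as linear functionals, with $P^x$ marking the variable of integration. The sign $\asymp$ means that a ratio is bounded above and below by positive constants.

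For $0<u<1$ let $k=\lceil nu\rceil$ and

$$r(x)=\min\{\rho:P_nB(x,\rho)\ge u\},\qquad s(x)=\min\{\rho:PB(x,\rho)\ge u\}.$$

Both functions have Lipschitz constant 1.

Fix a concave function $\psi$ on $[0,\infty)$ that is constant on $[1,\infty)$, with $\psi(0)=0$ and $0<\psi(x)\le x$ for $x>0$. *Hard truncation* is the case $\psi(x)=\min(x,1)$. Put $\psi_t(x)=t\psi(x/t)$ for $0<t<\infty$, and $\psi_\infty(x)=x$. With $h=\psi_t(r)$ and $g=\psi_t(s)$, the estimate and its deterministic counterpart are

$$\tilde p(y)=P_n^x\,\omega_{h(x)}(y-x),\qquad \bar p(y)=P^x\omega_{g(x)}(y-x).$$

Define

$$MISE=\mathbf E\|\tilde p-p\|^2,\qquad \beta=\|\bar p-p\|^2,\qquad v=\frac{\|p\|^2}{k}+\frac1{nt^d}.$$

**1 THEOREM:** *Let $k\ge3$ and $0<t\le\infty$.*

*(a) There is a random variable $Y$ with $\mathbf EY^2\le Cv$ such that*

$$\|\tilde p-\bar p\|\le C\min\big(\|\tilde p-p\|,\|\bar p-p\|\big)+Y\quad a.s.$$

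*Hence $MISE\le C(\beta+v)$ and $\beta\le C(MISE+v)$. The constants depend only on $d$, $\omega$ and $\psi$.*

*(b) There is a $c>0$, depending also on $p$ but not on $n$, $u$ or $t$, such that*

$$MISE+\frac1n\ge c\,(\beta+v).\qquad\square$$

The condition on $k$ cannot be relaxed. For $k=2$ the MISE is infinite, because $\mathbf E|X_1-X_2|^{-d}=\infty$.

The next three theorems concern the untruncated estimate, $t=\infty$. Write $R_n$ for its smallest MISE over $3\le k<n$. Call $p$ *self-reproducing* if $\bar p=p$ a.e. for some $u\in(0,1)$.

**2 THEOREM:** *(a) Every Cauchy density on the line reproduces itself at $u=1/2$. Hence $MISE\le C\|p\|^2/n$ for $k=\lceil n/2\rceil$ and $n\ge5$.*

*(b) If $p$ is self-reproducing then $d=1$, $P|x|=\infty$, and $P|x|^a<\infty$ for $0<a<1$.*

*(c) If, for one value of $u$, $p$ reproduces itself under each of the kernels $\omega_\alpha$, $0<\alpha\le1$, then $p$ is a Cauchy density and $u=1/2$.* □

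We do not know whether a single kernel can admit other self-reproducing densities.

**3 THEOREM:** *Let $d\ne2$. If $p$ is self-reproducing then $R_n=O(1/n)$. Otherwise*

$$\liminf_{n\to\infty} n^{4/(d+4)}R_n>0.\qquad\square$$

On the line, let $F$ be the distribution function and $T=\min(F,1-F)$. Let $J=p\circ F^{-1}$ be the density-quantile function of Parzen (1979). Call $p$ *regular with exponent* $\theta>0$ if the following hold:

- $p$ is symmetric, positive and infinitely differentiable on an open interval, and zero outside it;
- on that interval $|p^{(j)}|\le C_j\,p^{j+1}/T^j$ for every $j$;
- $J$ is regularly varying at 0 with index $\theta$.

Normal and logistic densities are regular, with $J(u)\asymp u\sqrt{\log(1/u)}$ and $J(u)\asymp u$ respectively. Student densities are regular, with $J(u)\asymp u^{1+1/a}$.

**4 THEOREM:** *(a) Let $d=1$ and let $p$ be regular with exponent $\theta$. If $\theta>3$ then $R_n\asymp n^{-4/5}$. If $\theta<3$ and $p$ is not self-reproducing, which is automatic when $\theta\neq2$, then*

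$$R_n\asymp\frac1{nu_n},\qquad\text{where } u_n\to0 \text{ solves } u_n^2J(u_n)=\frac1n .$$

*(b) Let $d=2$ and let $p(x)$ be proportional to $(1+|x|^2)^{-(a+2)/2}$, with $a>0$. Then $R_n=O(n^{-(2a+2)/(3a+2)})$ for $a>1$, $R_n=O(n^{-4/5}(\log n)^{1/5})$ for $a=1$, and $R_n=O(n^{-4/5})$ for $a<1$.* □

All the rates in (b) are faster than the fixed-bandwidth rate $n^{-2/3}$. So the plane is a true exception to Theorem 3.

For the hybrid take $d=1$, $u=k/n$ and $t=\tau u$, with $\tau$ fixed. Write $R_n(\tau)$ for its smallest MISE over $3\le k<n$.

**5 THEOREM:** *In (a) and (b), let $p$ be infinitely differentiable and tend to 0 at $\pm\infty$, with $p''\in L^2$.*

*(a) Suppose $p$ attains the value $1/(2\tau)$, and $p'\ne0$ wherever it does. Under hard truncation, $\beta\asymp u^3$ and $R_n(\tau)\asymp n^{-3/4}$.*

*(b) If $\psi$ is infinitely differentiable then $R_n(\tau)=O(n^{-4/5})$.*

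*(c) For the density (1), hard truncation gives $R_n(1)=O(n^{-6/13})$. Both $R_n$ and the best fixed-bandwidth MISE are at least of order $n^{-3/7}$.* □

Under the conditions of (a), take $k\asymp n^{4/5}$. Theorem 1(a) then shows that $\|\tilde p-p\|^2\ge cn^{-3/5}$ with probability tending to one. So the bound $O_p((k/n)^4+1/k)$, given for this estimate by Lemma 3 of Burman and Nolan (1989), cannot hold as stated. Their bound for the version with bandwidth $h(y)$ is not affected. Part (c) shows that the superiority over both parents that they report from simulations can occur even in the rate.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Write $M$ for the Hardy–Littlewood maximal operator, so that $\|Mf\|\le C\|f\|$ (Stein 1970). Say that $x$ *reaches* $y$ if $|x-y|\le g(x)$.

We need three lemmas. The first and third are routine and are proved in the Appendix. Let $D(z,\rho)$ be the supremum of $|P_nB-PB|$ over the open and closed balls $B$ contained in $B(z,\rho)$.

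**LEMMA 6:** *Let $\Lambda(z)$ be the supremum of $D(z,\rho)/PB(z,\rho)$ over those $\rho$ for which $PB(z,\rho)>0$ and $\max(P_nB(z,\rho),PB(z,\rho))\ge u$. If $k\ge3$ then $\mathbf E\Lambda(z)^2\le C/k$, with $C$ depending only on $d$.* □

**LEMMA 7:** *Let $\mu$ be a probability measure, $b$ a positive measurable function, and $q(y)=\mu^x\omega_{b(x)}(y-x)$. Let $\sigma$ be surface measure on the sphere $|y-x_0|=\rho$ (counting measure if $d=1$), and let $\varphi(y)=(1-|y-x_0|^2/\rho^2)_+$. Then*

$$\mu\big[\min(b/\rho,1)^2\varphi\big]\le C\rho\int q\,d\sigma+C\Big|\mu\varphi-\int\varphi q\Big|,$$

*with $C$ depending only on $d$ and $\omega$.* □

**LEMMA 8:** *Let $t=\infty$. Suppose that on $B(y,\lambda)$ the density is smooth, with $p\ge p(y)/A_0>0$ and $|\partial^\alpha p|\le A_{|\alpha|}\,p(y)\lambda^{-|\alpha|}$ for all $\alpha$. Put $\epsilon=(u/p(y))^{1/d}/\lambda$. If $\epsilon\le\epsilon_0$, then $s\asymp\epsilon\lambda$ on $B(y,\lambda/2)$, only points within $C\epsilon\lambda$ of $y$ reach $y$, and*

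$$|\bar p(y)-p(y)|\le Cp(y)\epsilon^2 .$$

*When $d=2$, $\epsilon^2$ may be replaced by $\epsilon^4$. The constants depend only on $d$, $\omega$ and the $A_j$. The $\epsilon^2$ bound also holds for a fixed smooth $\psi$, uniformly for $t/(\epsilon\lambda)$ in a compact subset of $(0,\infty)$.* □

PROOF OF LEMMA 7: By translation and scaling take $x_0=0$ and $\rho=1$. Write $B$ for the unit ball and $|U|$ for volume. We claim that for every ball $U=B(x,b)$,

$$\frac1{|U|}\int_U\varphi-\varphi(x)\le C\frac{\sigma(U)}{|U|}-\frac13\min(b,1)^2\varphi(x).\tag{2}$$

Suppose $|x|\ge1$, so that $\varphi(x)=0$. Slide a point of $U\cap B$ in the direction of the vector $x$ until it meets the unit sphere. It moves closer to $x$, so it stays in $U$. The projection of $U\cap B$ on the hyperplane orthogonal to $x$ therefore has area at most $\sigma(U)$. Hence $|U\cap B|\le2\sigma(U)$, which gives (2).

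Suppose $|x|<1$ and $b\le2$. The average of $1-|y|^2$ over $U$ is $\varphi(x)-b^2d/(d+2)$. On $U$ the function $\varphi$ exceeds $1-|y|^2$ by at most 8, and only outside $B$. For $y\in U\setminus B$, the nearest point $y/|y|$ of $B$ is closer to $x$ than $y$ is, so it lies in $U$. Since $|y|\le3$, polar coordinates give $|U\setminus B|\le3^d\sigma(U)$. Again (2) follows.

If $|x|<1$ and $b>2$ then $U\supset B$, and $\int_U\varphi\le|B|\le\sigma(U)$. This proves (2).

The kernel $\omega$ is a mixture of uniform densities on balls $B(0,a)$ with $0<a\le1$, and $\min(ab,1)\ge a\min(b,1)$. Averaging (2) over the mixture gives

$$\int\omega_b(y-x)\varphi(y)\,dy-\varphi(x)\le C\int\omega_b(y-x)\,d\sigma(y)-c\min(b,1)^2\varphi(x).$$

Put $b=b(x)$ and integrate with respect to $\mu$. □

PROOF OF THEOREM 1.a: Let $q_0(y)=P_n^x\omega_{g(x)}(y-x)$. This is an average of independent terms with mean $\bar p$. We have $g\ge\psi(1)\min(s,t)$ and $u=PB(x,s(x))\le Cs(x)^dMp(x)$. Also $nu>2k/3$. Therefore

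$$\mathbf E\|q_0-\bar p\|^2\le\frac Cn\,Pg^{-d}\le\frac C{nt^d}+\frac C{nu}\int p\,Mp\le Cv.\tag{3}$$

To compare $\tilde p$ with $q_0$, define

$$m=\min(r,s,t),\qquad \eta=\min\Big(1,\frac{|\min(r,t)-\min(s,t)|}{m}\Big).$$

The function $m$ is almost surely positive and has Lipschitz constant 1. Both $h$ and $g$ are at least $\psi(1)m$.

If $\eta(x)<1$ then, at $x$, both bandwidths are at most $2m$ and they differ by at most $\eta m$. In that case $|\omega_h-\omega_g|\le C\eta m^{-d}B(0,2m)$. If $\eta(x)=1$, bound the two kernels separately. In either case, for $f\ge0$ and $|z-x|\le m(x)/8$,

$$\int|\omega_{h(x)}-\omega_{g(x)}|(y-x)f(y)\,dy\le C\eta(x)\sup_{\rho\ge m(x)}\rho^{-d}\int_{B(x,\rho)}f\le C\eta(x)Mf(z).$$

Average over such $z$ and integrate with respect to $P_n$. The result is $\int|\tilde p-q_0|f\le C\int G\,Mf$, where

$$G(z)=P_n^x\big[\eta(x)m(x)^{-d}\{|x-z|\le m(x)/8\}\big].$$

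By duality,

$$\|\tilde p-q_0\|\le C\|G\|.\tag{4}$$

Fix $z$ with $G(z)>0$. Among the observations that contribute to $G(z)$, let $x$ have the largest $\eta$, and abbreviate $\eta=\eta(x)$, $m=m(x)$. Any other contributor $x'$ has $7/9\le m(x')/m\le9/7$, and so lies in $B(x,m/2)$. Thus

$$G(z)\le C\eta\, m^{-d}P_nB(x,m/2).\tag{5}$$

Because $\eta>0$, we have $m=\min(r(x),s(x))$ and $(1+\eta)m\le\max(r(x),s(x))$. Let $S$ be the annulus $\{y: m<|y-x|<(1+\eta)m\}$, and put $D=D(z,3m)$. Then

$$PS\le D.\tag{6}$$

Indeed, if $m=r(x)$, the outer ball has probability at most $u\le P_nB(x,m)$, so $PS\le(P_n-P)B(x,m)$. If $m=s(x)$, then $PB(x,m)=u$, while the open outer ball has empirical measure less than $u$.

Apply Lemma 7 with center $x$ and radius $\rho\in(m,(1+\eta)m)$. Take $(\mu,b,q)$ to be either $(P_n,h,\tilde p)$ or $(P,g,\bar p)$. On $B(x,m/2)$ we have $b\ge\psi(1)m/2$ and $\varphi\ge3/4$. Since $\varphi$ is an average of indicators of balls inside $B(z,3m)$, we have $|\mu\varphi-P\varphi|\le D$. Hence

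$$\mu B(x,m/2)\le Cm\int_{|y-x|=\rho}q\,d\sigma+CD+C\int_{B(z,3m)}|q-p|.$$

Integrate over $\rho$ and divide by $m$. The first term on the right becomes $C\int_Sq$, and $\int_Sq\le D+\int_S|q-p|$ by (6). Also $P_nB(x,m/2)\le\mu B(x,m/2)+D$. So

$$\eta\,P_nB(x,m/2)\le CD+C\int_{B(z,3m)}|q-p|.$$

The ball $B(z,3m)$ contains $B(x,m)$, so its measure under $P_n$ or under $P$ is at least $u$. Therefore $D\le\Lambda(z)PB(z,3m)\le C\Lambda(z)m^dMp(z)$. Now (5) gives

$$G(z)\le C\,M(q-p)(z)+C\Lambda(z)Mp(z)$$

for both choices of $q$. In view of (3), (4) and Lemma 6, the assertion holds with $Y=\|q_0-\bar p\|+C\|\Lambda\,Mp\|$. □

PROOF OF THEOREM 1.b: By part (a) it suffices to show $v\le C(MISE+1/n)$. From now on constants may depend on $p$. Put $\ell=\min(t,Au^{1/d})$, with $A$ a large constant to be chosen. Then $v\le C/(n\ell^d)$. So we need only treat $\ell\le\ell_0$, with $\ell_0$ as small as we please.

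The theorems of Lebesgue and Egorov provide $a>0$, $\ell_0>0$ and a set $E$ of positive measure with the following property. For $x\in E$ and $\ell\le\ell_0$, each ball of radius $\ell/10$ inside $B(x,4\ell)$ has probability between $a\ell^d$ and $5a\ell^d$. Choose at least $c\ell^{-d}\ge2$ points $x_j\in E$ that are more than $8\ell$ apart. Put $Q_j=B(x_j,4\ell)$ and $K_j=B(x_j,\ell/10)$. It is enough to prove, for each $j$, that

$$\mathbf E\int_{Q_j}(\tilde p-p)^2\ge c/n.\tag{7}$$

Take $j=1$. Call an observation *outer* if it is not in $K_1\cup K_2$. Let the σ-field $\mathcal G$ record which observations are outer, and their positions. Let $N$ be the number of the other observations.

If $\ell=t$, let $\Omega$ be the sure event. Otherwise let $\Omega\in\mathcal G$ be the event that every ball of radius $\ell$ meeting $K_1\cup K_2$ has at least $k$ outer observations in its interior. The interior of such a ball contains one of a bounded number of fixed balls of radius $\ell/10$ in $Q_1\setminus K_1$ or $Q_2\setminus K_2$. Each of these has probability at least $aA^du$. For large $A$, Chebyshev's inequality applied to $X_2,\dots,X_n$ gives $\mathbf P(\Omega\mid X_1\in K_1\cup K_2)\ge1/2$. So in both cases $\mathbf E[N\Omega]\ge na\ell^d$.

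Let $\rho(x)$ be the smaller of $t$ and the distance from $x$ to its $k^{th}$ nearest outer observation. Then $h\le\rho$. If $B(x,\rho(x))$ misses $K_1\cup K_2$ then $h(x)=\psi_t(\rho(x))$, which is determined by $\mathcal G$.

If this ball meets $K_j$, for $j=1$ or 2, then $\rho(x)\le\ell$ on $\Omega$. This is clear when $\ell=t$. Otherwise a larger ball would contain a ball of radius $\ell$ meeting $K_j$, and so would have $k$ outer observations in its interior. The kernel at such an $x$ is therefore supported in $Q_j$.

It follows that, on $\Omega$, the integral $\int_{Q_1}\tilde p$ is a $\mathcal G$-measurable quantity plus $P_nK_1$. Given $\mathcal G$, the count $nP_nK_1$ is binomial, with $N$ trials and success probability in $[1/6,5/6]$. Hence

$$\mathbf E\Big(\int_{Q_1}(\tilde p-p)\Big)^2\ge cn^{-2}\mathbf E[N\Omega]\ge c\ell^d/n.$$

The Cauchy–Schwarz inequality gives (7). □

The remaining proofs concern the deterministic quantity $\beta$. They use the Newtonian potential of $\bar p-p$. Let $Z$ have density $\omega$, let $V$ be the volume of the unit ball, and put

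$$W(z)=\int_{|z|}^\infty\frac{\mathbf P\{|Z|>\rho\}}{d\,V\rho^{d-1}}\,d\rho,\qquad w(y)=P^x\Big[g(x)^{2-d}\,W\Big(\frac{y-x}{g(x)}\Big)\Big].$$

The function $W$ is nonnegative and radially nonincreasing. It vanishes outside the unit ball and has a finite integral $\kappa>0$. In the sense of distributions, $\Delta W=\omega-\delta_0$.

For $R\ge s(0)$ we have

$$\int_{B(0,R)}w\le C\,P^x\min(R,|x|+s(0))^2.\tag{8}$$

To see this, note that $g(x)\le|x|+s(0)$. A point with $|x|<4R$ contributes at most $\kappa g(x)^2$. If $|x|\ge4R$ and $x$ reaches a point $y\in B(0,R)$, then $g(x)\ge3R$ and $g(x)-|x-y|\le2R$. Since $W(z)\le C(1-|z|)^2$ for $1/3\le|z|\le1$, the integrand defining $w(y)$ is then at most $CR^{2-d}$. This proves (8).

In particular $w$ is locally integrable, and $\Delta w=\bar p-p$. On the line $w$ is Lipschitz, and the Cauchy–Schwarz inequality gives

$$|w(y+\delta)-2w(y)+w(y-\delta)|\le\delta^{3/2}\beta^{1/2}.\tag{9}$$

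Finally, suppose the points that reach a set $H$ have total probability at most $\pi_0$ and bandwidths at least $b_0$. Minkowski's inequality gives

$$\int_H\bar p^{\,2}\le C\pi_0^2\,b_0^{-d}.\tag{10}$$

PROOF OF THEOREM 2: (a) By equivariance take $p(x)=1/(\pi(1+x^2))$. An interval whose endpoints have product $-1$ has probability $1/2$, so $s(x)=\sqrt{1+x^2}$. The function $\bar p$ is the density of $X+s(X)Z$, with $X\sim P$ independent of $Z$. By symmetry it is enough to treat $Z=\pm\tanh b$, with $b$ fixed and a fair random sign. The limiting case $Z=\pm1$ corresponds to the classical invariance of the Cauchy law under $y\mapsto(y-1/y)/2$ (see Pitman and Williams 1967).

Write $X=\sinh\xi$, so that $\xi$ has density $1/(\pi\cosh\xi)$. Then $X+s(X)Z=\sinh\zeta/\cosh b$, where $\zeta=\xi\pm b$ has density

$$\frac1{2\pi}\Big(\frac1{\cosh(\zeta-b)}+\frac1{\cosh(\zeta+b)}\Big)=\frac{\cosh\zeta\,\cosh b}{\pi(\sinh^2\zeta+\cosh^2b)}.$$

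The substitution $y=\sinh\zeta/\cosh b$ turns this into the density $1/(\pi(1+y^2))$. So $\beta=0$, and Theorem 1(a) applies.

(b) If $\bar p=p$ then $w$ is nonnegative, harmonic and not zero. By Liouville's theorem it equals a positive constant a.e. The right side of (8) is $o(R^2)$, which forces $d=1$. If $P|x|$ were finite the right side would be $o(R)$, which is again impossible.

In the other direction, for $R\ge s(0)$,

$$\kappa P^x\big[s(x)^2\{|x|\le R\}\big]\le\int_{-3R}^{3R}w\le CR.$$

Every interval of probability $u$ meets a fixed bounded interval, so $s(x)\ge|x|-C$. Hence $P\{R/2<|x|\le R\}\le C/R$, and the moments of order less than one are finite.

(c) By (b), $d=1$. For smooth $f$ with compact support, $\mathbf Ef(X+\alpha s(X)Z)$ does not depend on $\alpha$. For $\alpha\le1/2$ only a bounded range of $X$ contributes. Differentiating twice and four times at $\alpha=0$ gives

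$$\int ps^2f''=0,\qquad\int ps^4f^{(4)}=0.$$

So $ps^2$ is affine and nonnegative, hence constant. Then $s^2$, being proportional to $ps^4$, is a polynomial. As $s>0$ and $s(x)/|x|\to1$, we must have $s(x)^2=(x-x_0)^2+b^2$ with $b>0$. Thus $p$ is a Cauchy density, and $u=PB(x_0,b)=1/2$. □

PROOF OF THEOREM 3: The first assertion follows from Theorem 1(a) with $k=\lceil nu\rceil$. Suppose $p$ is not self-reproducing. By Theorem 1(b) it is enough to show that $\beta\ge cu^{4/d}$ on $(0,1)$. If this fails, then $\beta u^{-4/d}\to0$ along a sequence $u\to u_0\in[0,1]$.

First let $u_0>0$. If $\inf_xs(x)\to\infty$ then $\bar p\to0$ uniformly, contrary to $\beta\to0$. So along a subsequence there are balls of bounded radius and probability $u$. Their centers are bounded, and therefore so is $s(0)$. The functions $s$ are also bounded away from zero. A further subsequence converges locally uniformly to a positive function $s^*$, with

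$$PB(x,s^*(x))=u_0,\qquad P^x\omega_{s^*(x)}(\cdot-x)=p\quad a.e.$$

Apply Lemma 7 with $\mu=P$ and $b=s^*$. Its last term vanishes, so $PB(x,\rho)$ is strictly increasing in $\rho$ once it is positive. Hence $u_0<1$, and $s^*$ is the function $s$ belonging to $u_0$. This makes $p$ self-reproducing, a contradiction.

Now let $u_0=0$. Take a Lebesgue point $y$ with $p(y)>0$, and put $\epsilon=(u/(Vp(y)))^{1/d}$. Then $s/\epsilon\to1$ uniformly on $B(y,2\epsilon)$. Eventually every ball of radius $2\epsilon$ containing $y$ has probability more than $u$, so no point outside $B(y,2\epsilon)$ reaches $y$. Because $W$ is integrable and radially nonincreasing, it acts as an approximate identity at Lebesgue points (Stein 1970, Chapter III). Bounding $s$ between $(1\pm\delta)\epsilon$ and letting $\delta\to0$, we get $w(y)/\epsilon^2\to\kappa p(y)$. That is,

$$u^{-2/d}w\to\kappa V^{-2/d}p^{1-2/d}\quad\text{a.e. on }\{p>0\}.\tag{11}$$

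The Laplacian of $u^{-2/d}w$ tends to zero in $L^2$. By solving the Dirichlet problem on $B(0,2R)$, write $u^{-2/d}w=H+e$ there, with $H$ harmonic and $e\to0$ in $L^2$. Along a subsequence $e\to0$ a.e. Since $w\ge0$, the mean value property gives $H\ge-o(1)$ uniformly on $B(0,R)$.

Harnack's inequality and (11) now show that the essential supremum and infimum of $p^{1-2/d}$ on $\{p>0\}\cap B(0,\sqrt R)$ have ratio at most $1+CR^{-1/2}$. Let $R\to\infty$. As $d\ne2$, the density equals a constant $\lambda$ on some set $E$ and vanishes elsewhere, a.e.

For such a density $s\ge cu^{1/d}$. So $\bar p$ has Lipschitz constant at most

$$C\int\max(|x|,cu^{1/d})^{-d-1}dx\le Cu^{-1/d}.$$

Choose a vector $z$ of length $c'u^{1/d}$ so short that $|\bar p(\cdot+z)-\bar p|\le\lambda/2$. For almost every $y$ in $E\triangle(E-z)$, the error $|\bar p-p|$ is at least $\lambda/4$ at $y$ or at $y+z$. Hence $\beta\ge c|E\triangle(E-z)|$. This volume is subadditive in $z$ and tends to $2|E|$ as $|z|\to\infty$, so it is at least $c|z|$ for small $z$. Thus $\beta\ge cu^{1/d}$, a contradiction. □

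PROOF OF THEOREM 4: (a) Let $u$ be small. The function $T/p$ is Lipschitz, and the logarithmic derivatives of $p$ and $T$ are $O(p/T)$. So Lemma 8 applies with $\lambda=cT(y)/p(y)$ and $\epsilon\asymp u/T(y)$. For a large constant $A$, it gives

$$|\bar p-p|\le Cp\,(u/T)^2\quad\text{and}\quad w\asymp u^2/p\qquad\text{on }\{T\ge Au\}.\tag{12}$$

If $x$ reaches $\{F<Au\}$, then $B(x,s(x))$ lies in $\{F\le(A+1)u\}$, where $p\le CJ(u)$. So $s(x)\ge cu/J(u)$. By (10), the integral of $\bar p^{\,2}+p^2$ over $\{F<Au\}$ is $O(uJ(u))$. The right tail is the same. Therefore

$$\beta\le CuJ(u)+Cu^4\int_{Au}^{1/2}J(\xi)\xi^{-4}d\xi.$$

By Karamata's theorem this is $O(uJ(u))$ for $\theta<3$, and $O(u^4)$ for $\theta>3$.

For a lower bound take $y_1=F^{-1}(Au)$ and $y_2=F^{-1}(A'u)$. By (12) and regular variation, $w(y_1)\ge4w(y_2)$ if $A'$ is a large enough constant. Also $y_2-y_1\le Cu/J(u)$. Use (9) at $y_2$ with $\delta=y_2-y_1$. Since $w\ge0$,

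$$\beta\ge\frac{w(y_1)^2}{4(y_2-y_1)^3}\ge c\,uJ(u).$$

The quantile function has derivative $1/J$. So the mean is finite if $\theta<2$, and some moment of order less than one is infinite if $\theta>2$. By Theorem 2(b), $p$ is not self-reproducing in either case.

When $p$ is not self-reproducing, the proof of Theorem 3 gives $\beta\ge cu^4$ on all of $(0,1)$. This supplies the lower bound for $\theta>3$, and for $u$ bounded away from zero. Now minimize $\beta+1/(nu)$ and apply Theorem 1.

(b) Lemma 8 applies with $\lambda=(1+|y|)/2$ and $\epsilon^2\asymp u(1+|y|)^a$. Put $L=c'u^{-1/a}$, with $c'$ small. For small $u$ and $|y|\le L$,

$$|\bar p(y)-p(y)|\le Cu^2(1+|y|)^{a-2}.$$

Points that reach $\{|y|>L\}$ have $|x|\ge L/2$. They have total probability $O(u)$, and $s(x)\ge cL$. By (10), the integral of $\bar p^{\,2}$ over $\{|y|>L\}$ is $O(u^2/L^2)$, and the same is true of $p^2$. Hence

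$$\beta\le Cu^{2+2/a}+Cu^4\int_1^L\rho^{2a-3}d\rho.$$

This is $O(u^{2+2/a})$, $O(u^4\log(1/u))$ or $O(u^4)$, according as $a>1$, $a=1$ or $a<1$. Theorem 1(a) gives the stated rates. □

PROOF OF THEOREM 5: Here $v\asymp1/k$. Until further notice let $u$ be small.

In (a) and (b), suppose first that $p(y)<1/(4\tau)$. By uniform continuity $s>t$ on $B(y,t)$, so $\bar p(y)$ is the convolution of $p$ with $\omega_{\psi(1)t}$ at $y$. These points contribute at most $Cu^4\|p''\|^2$ to $\beta$. The remaining points form a compact set $H$. When $\psi$ is smooth, Lemma 8 gives $\bar p-p=O(u^2)$ uniformly on $H$. Thus $\beta=O(u^4)$, which proves (b).

For (a), note that the level $1/(2\tau)$ is crossed at finitely many points. Uniformly for $y\in H$ and $|x-y|\le Cu$,

$$p(x)=p(y)+O(u),\qquad s(x)=\frac u{2p(y)}+O(u^2).\tag{13}$$

If $y\in H$ is farther than $Au$ from every crossing, with $A$ large, then $s-t$ has constant sign for these $x$. So $\bar p(y)$ agrees with its untruncated or its fixed-bandwidth version, and $\bar p(y)-p(y)=O(u^2)$. At the other points of $H$, (13) and the Lipschitz property of $\omega$ give $\bar p-p=O(u)$. Hence $\beta=O(u^3)$.

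As $W$ is Lipschitz on the line, (13) also gives, uniformly on $H$,

$$w=\kappa u^2\min\Big(\frac1{4p},\tau^2p\Big)+O(u^3).$$

Near a crossing $y_0$ the minimum equals $\tau/2-\tau^2|p'(y_0)|\,|y-y_0|+O(|y-y_0|^2)$. Use (9) at $y_0$ with $\delta=A'u$. If $A'$ is a large constant, the left side is at least $u^3$. So $\beta\ge cu^3$.

For $u$ bounded away from zero, $g$ lies between two positive constants. Then $\beta$ is bounded above, $w(y_0)\ge c$, and $w(y)\to0$ as $|y|\to\infty$, uniformly in $u$. Use (9) at a fixed distant point $y$, with $\delta=|y-y_0|$, to get $\beta\ge c$. Thus $\beta\asymp u^3$ on $(0,1)$, and Theorem 1 completes (a).

For (c), begin with the hybrid, with $t=u$ small. On the comb $p<1/2$, so $g=u$ there. Its contribution to $\beta$ is at most

$$C\sum_jj^{-1}\min(u,j^{-3/2})=O(u\log(1/u)).$$

On $(0,1-u)$ we have $s\le u$, so truncation is inactive. For $Au^{8/7}\le y\le1-Au$, with $A$ large, Lemma 8 with $\lambda=\min(y,1-y)/2$ gives

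$$|\bar p(y)-p(y)|\le Cu^2\big(y^{-15/8}+(1-y)^{-2}\big).$$

The square of this bound integrates to $O(u^{6/7})$.

Points that reach $\{y<Au^{8/7}\}$ have probability $O(u)$ and bandwidths at least $cu^{8/7}$. By (10) and direct integration of $p^2$, this set contributes $O(u^{6/7})$. In the same way $(1-Au,3/2)$ contributes $O(u)$. So $\beta=O(u^{6/7})$, and $R_n(1)=O(n^{-6/13})$.

Next take $t=\infty$. The points that reach a given $y$ have total probability at most $2u$, and they satisfy $s(x)\ge s(y)/2$. Hence $\bar p(y)\le Cu/s(y)$. On the teeth with $u^{-1/2}\le j\le2u^{-1/2}$ we have $s\ge1/4$, so $\bar p=O(u)$, whereas $p\asymp u^{1/4}$. These teeth have total length of order $u^{1/4}$. Thus $\beta\ge cu^{3/4}$ for small $u$. For the other $u$, $\bar p$ is uniformly bounded and $p$ is not, so $\beta\ge c$. Theorem 1(b) gives $R_n\ge cn^{-3/7}$ for large $n$.

Finally, take a fixed bandwidth $b$. If $b\le1$, the mean of the estimate is at least $cb^{-1/8}$ on $(-cb,0)$, where $p=0$. If $b>1$, the mean is uniformly bounded. So the integrated squared bias is at least $c\min(b^{3/4},1)$. The integrated variance is at least $(\|\omega\|^2/b-\|p\|^2)/n$. The MISE is therefore at least $cn^{-3/7}$ for large $n$, whatever $b$ is. □

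## Appendix

PROOF OF LEMMA 6: We use the following maximal inequality (van der Vaart and Wellner 1996, Theorem 2.14.1). For a suitably measurable Vapnik–Červonenkis class of subsets of a set $H$,

$$\mathbf E\sup_B|P_nB-PB|^2\le C\,PH/n,$$

where $C$ depends only on the index of the class. It applies to the balls contained in a given ball.

For an integer $j$, let $\rho_j\le\infty$ be the largest radius with $PB(z,\rho_j)\le2^ju$. Put $D_j=D(z,\rho_j)$ and $N_j=nP_nB(z,\rho_j)$. Sort the radii $\rho$ according to the value of $j$ for which $2^{j-1}u<PB(z,\rho)\le2^ju$. This gives

$$\Lambda(z)^2\le\sum_{j\ge-2}\frac{4D_j^2}{4^ju^2}+\sum_{j\le-3}\frac{4N_j^2\{N_j\ge k\}}{4^j(nu)^2}.$$

By the maximal inequality, the first sum has expectation at most $C/(nu)\le C/k$.

For $j\le-3$, the count $N_j$ is binomial with mean $\nu\le2^jk$. Hence

$$\mathbf E\,N_j^2\{N_j\ge k\}\le\sum_{i\ge k}\frac{i^2\nu^i}{i!}\le2k^2(e2^j)^k,$$

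because successive terms of the series have ratio less than $1/2$. Since $k\ge3$, the second sum has expectation at most

$$C\sum_{j\le-3}4^{-j}(e2^j)^k\le C(e/8)^k\le C/k.\qquad\square$$

PROOF OF LEMMA 8: Multiplying $p$ and $u$ by the same constant leaves $s$ unchanged. After such a multiplication and an affine change of variable, we may assume $y=0$, $\lambda=1$, $p(0)=1$ and $u=\epsilon^d$.

For $|x|\le1/2$, the equation $PB(x,\epsilon\gamma)=\epsilon^d$ reads

$$\gamma^d\int_{|\xi|\le1}p(x+\epsilon\gamma\xi)\,d\xi=1.$$

By the implicit function theorem it has a smooth solution $\gamma(x,\epsilon)$ for $|\epsilon|\le\epsilon_0$, with derivatives bounded in terms of the $A_j$. The solution is even in $\epsilon$, and $\gamma(x,0)=(Vp(x))^{-1/d}$. Thus $s=\epsilon\gamma\asymp\epsilon$ on $B(0,1/2)$.

A ball of radius more than $C\epsilon$ that contains a point of $B(0,1/4)$ includes a ball of radius $C\epsilon$ containing that point. For large $C$ and small $\epsilon$ its mass exceeds $u$. So points of $B(0,1/4)$ are reached only from within distance $C\epsilon$.

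For $|z|\le1$ and small $|\epsilon|$, the map $x\mapsto x+\epsilon\gamma(x,\epsilon)z$ is a diffeomorphism of $B(0,1/2)$ onto a set containing $B(0,1/4)$. Let $p_{\epsilon,z}$ be the density of the image of $p$ under this map. Near the origin,

$$\bar p=\int\omega(z)\,p_{\epsilon,z}\,dz.$$

The right side is jointly smooth in the space variable and in $\epsilon\in[-\epsilon_0,\epsilon_0]$, with bounded derivatives. It is even in $\epsilon$, because $\omega$ is symmetric. Therefore $\bar p=p+\epsilon^2p_2+O(\epsilon^4)$, with $p_2$ bounded.

Integrating against a smooth test function and expanding in $\epsilon$ identifies

$$p_2=\frac{\mathbf E|Z|^2}{2d}\,\Delta\big(p\,\gamma(\cdot,0)^2\big),$$

as in the expansion of McKay (1993). For $d=2$ the product $p\,\gamma(\cdot,0)^2$ is constant, so $p_2=0$.

For smooth $\psi$ and $t=\tau'\epsilon$, hold $\tau'$ fixed and replace $\gamma$ by $\psi_{\tau'}(\gamma)$. This function is again smooth and even in $\epsilon$, so the same argument gives the $\epsilon^2$ bound. □
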